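# Non-Convex Risk Preferences and the Non-Existence of Efficient, Envy-Free Random Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Vakarova (2026) proves that a weakly Pareto efficient, envy-free random allocation exists on every compact, permutation-invariant feasible set if utilities are continuous and concave in probabilities. I show how little the concavity assumption can be weakened.

Take any continuous utility over lotteries with prizes in $[0,1]$ that is strictly increasing in first-order stochastic dominance and is not quasi-concave. I construct an economy with finitely many indivisible goods and strictly increasing valuations in which one agent has this attitude to risk, all others are risk neutral, and no random allocation is both weakly efficient and envy-free. For rank-dependent utility, every non-concave probability weighting fails in this way with eleven agents. In general, no fixed number of agents is enough.

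The failure can also be large. For utilities with values in $[0,1]$ that violate concavity by at most $\eta\in(0,1]$, the worst-case envy that weak efficiency forces lies between $1/2$ and $1/2+\frac32\sqrt\eta$. At $\eta=0$ it is zero.

## 1. Introduction

With indivisible goods, lotteries are the standard way to reconcile efficiency with Foley's [6] no-envy test. Hylland and Zeckhauser [10] showed that they do so in house allocation. Cole and Tao [3] did the same for every finite set of allocations that is closed under relabeling the agents. Both papers assume expected utility. Vakarova [18] allows a compact set of allocations and any continuous utilities that are concave in probabilities, and obtains a weakly Pareto efficient (wPE) and envy-free (EF) allocation.

Concavity leaves out leading descriptive models of choice under risk, among them inverse-S probability weighting [13, 17]. There are reasons to hope that some of them could be added. Envy-free lotteries exist for all preferences, because one can relabel the agents uniformly at random. Efficiency and no-envy together also ask for less than a competitive equilibrium. A counterexample for one preference profile would not settle the matter, since other non-convex preferences might be harmless.

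This paper shows that, among continuous and strictly monotone attitudes to risk, none of the non-convex ones is harmless. There are three results.

**Every non-convexity can destroy existence (Theorem 4.5).** Let $U$ be a continuous utility over lotteries on $[0,1]$, strictly increasing in first-order stochastic dominance. If $U$ is not quasi-concave, the violation shows on some finite number $d$ of interior prizes. For every $n\ge 3d+2$ there is then an economy with one agent of type $U$ and $n-1$ risk-neutral agents that has no wPE and EF allocation. The economy has finitely many goods, and all partitions are feasible. Its valuations depend on $U$ and are strictly increasing, but need not be additive. In particular, for rank-dependent utility the hypothesis of [18] cannot be weakened at all (Corollary 5.1).

**A vanishing non-concavity can force envy of one half (Theorem 5.2).** For utilities with values in $[0,1]$ that are concave up to an additive error $\eta$, the worst-case unavoidable envy tends to exactly $1/2$ as $\eta\downarrow0$. The lower bound needs only two agents and four deterministic allocations.

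**The counterexamples must be allowed to grow (Theorem 5.3).** For each $n$, some non-convex attitude to risk is harmless among risk-neutral agents in all economies with at most $n$ agents.

The main proof arranges the risk-neutral agents so that efficiency and no-envy among them imitate a market with equal incomes. Suppose that $U$ ranks two lotteries $a$ and $b$ above their mixture $r$. One group of agents makes prices react to the non-convex agent's lottery. The reaction keeps $r$ affordable, but puts her own lottery over budget whenever it is as good as the worse of $a$ and $b$. Since $r$ is affordable, so is $a$ or $b$, and a second group ensures that somebody actually receives it. She must therefore envy or be envied.

Section 2 discusses earlier work, and Section 3 gives the model and a small example. Section 4 proves the main theorem. Section 5 treats particular classes of preferences, and Section 6 concludes.

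## 2. Literature review

Varian [19] showed that efficient and envy-free allocations can fail to exist in an exchange economy with non-convex preferences. Vohra [20] and Maniquet [11] give further impossibility results for non-convex economies. These papers concern deterministic allocations and choose the preferences or the technology to suit the example. Here the non-convex attitude to risk is given in advance, its non-convexity may be arbitrarily small, and everyone else has linear utility.

On the positive side, Svensson [15] and Diamantaras [4] give general sufficient conditions for existence. Echenique, Miralles and Zhang [5] find fair welfare weights for concave utilities, and Vakarova [18] carries their method to compact permutation-invariant sets.

The closest recent paper is by Becker, Brandt and Rammohan [1]. They prove that wPE and EF allocations exist in house allocation for continuous convex preferences, even intransitive ones. They also show that full Pareto efficiency can fail within that class. Their preferences are convex throughout. I know of no earlier result showing that every non-convex monotone attitude to risk can destroy existence.

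The form of Theorem 4.5 follows the maximal-domain theorem of Gul and Stacchetti [8], in which one valuation outside the gross substitutes class destroys Walrasian equilibrium. The proofs borrow four ideas:

- Tröbst and Vazirani [16] add agents to a matching market to make efficient envy-free lotteries nearly competitive. They use a different construction, to prove computational hardness.
- The quadratic term in my valuations is Brier's scoring rule [2].
- Families of partitions whose parts intersect across partitions are standard in lower bounds for combinatorial allocation [12].
- The upper bound in Theorem 5.2 adapts the proof that a Nash welfare optimum is envy-free up to a factor of two [7, 16].

## 3. Set Up

#### The space of feasible random allocations

There is a set $J$ of $n$ agents and a compact metric consumption space $Y$. The feasible set $X\subset Y^J$ is non-empty, compact and invariant under permutations of the agents. A random allocation is a probability measure $p\in\Delta(X)$, with marginals $p^j\in\Delta(Y)$. Spaces of measures carry the weak-* topology.

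#### Preferences

Agent $j$ has a continuous utility $U_j:\Delta(Y)\to\mathbb R$. These data form an **economy**.

It is useful to separate what bundles are worth to an agent from how she treats risk. A **risk attitude** is a continuous function $U:\Delta([0,1])\to\mathbb R$ such that $U(q')>U(q)$ whenever $q'\ne q$ first-order stochastically dominates $q$. A **valuation** is a continuous map $v_j:Y\to[0,1]$. An agent with attitude $U$ and valuation $v_j$ has utility
$$U_j(\mu)=U(\mu\circ v_j^{-1}).$$
She is **risk neutral** if $U(q)$ is the mean of $q$.

In a **goods economy**, $Y=2^G$ for a finite set $G$, and $X$ consists of all ordered partitions of $G$ into $n$ possibly empty bundles. Each agent has a risk attitude and a valuation that is monotone under inclusion, with $v_j(\emptyset)=0$.

### 3.1 Definitions

**Definition 3.1.** An allocation $p$ is **weakly Pareto efficient** (wPE) if no $p'\in\Delta(X)$ has $U_j(p'^j)>U_j(p^j)$ for all $j$. Its **envy** is
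$$\operatorname{env}(p)=\max_{i,j\in J}\big[U_i(p^j)-U_i(p^i)\big].$$
It is **envy-free** (EF) if $\operatorname{env}(p)=0$.

**Theorem 3.2 (Vakarova [18]).** *If every $U_j$ is concave, the economy has a wPE and EF allocation.*

**Definition 3.3.** For a risk attitude $U$, let $d(U)$ be the least size of a finite set $Z\subset(0,1)$ that carries lotteries $a,b\in\Delta(Z)$ and a mixture $r=\alpha a+(1-\alpha)b$, with $0<\alpha<1$, such that
$$U(r)<\min\{U(a),U(b)\}.\tag{1}$$

Finitely supported lotteries on $(0,1)$ are dense in $\Delta([0,1])$. Hence such a set exists exactly when $U$ is not quasi-concave.

### 3.2 An example

There are two goods, $A$ and $B$. Agent 1 values them additively at $1/3$ and $2/3$, and has the attitude $U(q)=\int_0^1 q((z,1])^2\,dz$. Agent 2 is risk neutral, with $v_2(A)=0$, $v_2(B)=1/2$ and $v_2(AB)=1$.

Write agent 2's utility as $1-C$. Giving agent 1 the bundle $\emptyset$, $A$, $B$ or $AB$ has cost $C=0$, $1/2$, $1$ or $1$. A wPE allocation maximizes agent 1's utility given $C$. This is trivial if $C=0$. If $C>0$, any improvement for her could be mixed with a little of $\emptyset$ to benefit both agents. In particular, she never receives $B$ alone.

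Let $x$ be the probability that she receives $AB$, and $y$ the probability that she receives $A$ or $AB$. Then $x+y=2C$, and her utility is $(2x^2+y^2)/3$. This function is strictly convex, so the maximum is at an end of the feasible segment. Comparing the two ends leaves two cases.

- $C\le3/5$ and $x=\max\{0,2C-1\}\le1/5$. Her utility is at most $27/75$. Agent 2 holds $B$ with probability at least $4/5$, which is worth at least $32/75$ to her. So she envies him.
- $C\ge3/5$ and $x=y=C$. Agent 2 values her lottery at $C$ and his own at $1-C$. So he envies her.

Thus no allocation is wPE and EF. Theorem 5.3 will show that examples with a bounded number of agents cannot cover all non-convex attitudes.

## 4. Non-existence result

Fix a risk attitude $U$ that is not quasi-concave. Put $d=d(U)$ and fix $n\ge3d+2$. Take $Z,a,b,r$ as in Definition 3.3, with $|Z|=d$. By minimality, $r(z)>0$ for all $z\in Z$.

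Choose a low prize $o\in(0,\min Z)$, and put
$$\bar Z=Z\cup\{o,1\},\qquad \bar u=\min\{U(a),U(b)\}.$$

Cut $[0,1]$ at the jumps of the quantile functions of $a$ and $b$. This gives a set $S$ of at most $2d-1$ intervals, with lengths $\beta_s>0$. It also gives maps $z_a,z_b:S\to Z$ whose laws under $\beta$ are $a$ and $b$.

### 4.1 Prices that react to a lottery

For a price list $c:\bar Z\to\mathbb R_+$ and a lottery $q\in\Delta(\bar Z)$, write $c\cdot q=\sum_z c(z)q(z)$.

**Lemma 4.1.** *There are a number $T\ge2+2/\min_s\beta_s$ and price lists $c_y$, continuous in $y\in[0,1]^Z$, with the following properties.*

1. *$c_y(o)=0$ and $c_y(1)=T$. The prices of prizes in $Z$ are bounded, and bounded away from zero.*
2. *$\min\{c_y\cdot a,\ c_y\cdot b\}<1$ for every $y$.*
3. *If $q\in\Delta(\bar Z)$, $U(q)\ge\bar u$ and $y=q|_Z$, then $c_y\cdot q>1$.*

*Proof.* Suppose that $q(1)=0$ and $q\le r$ on $Z$. Then $r$ is obtained from $q$ by moving mass upward from $o$, so $U(q)\le U(r)<\bar u$. By compactness, there is therefore $\gamma>0$ such that every $q\in\Delta(\bar Z)$ with $U(q)\ge\bar u$ satisfies
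$$q(1)\ge2\gamma\qquad\text{or}\qquad\max_{z\in Z}\frac{q(z)}{r(z)}\ge1+2\gamma.\tag{2}$$

Let $\chi(y)$ be the probability vector on $Z$ with $\chi_z(y)$ proportional to
$$\max\Big\{0,\ \frac{y_z}{r(z)}-\max_{z'\in Z}\frac{y_{z'}}{r(z')}+\gamma\Big\}.$$
These numbers sum to at least $\gamma$, so $\chi$ is continuous. Set $T=\max\{1/\gamma,\ 2+2/\min_s\beta_s\}$, $c_y(o)=0$, $c_y(1)=T$, and
$$c_y(z)=\frac1{1+\gamma}\Big(\frac{\chi_z(y)}{r(z)}+\frac\gamma2\Big)\qquad(z\in Z).$$

Part 1 is immediate. Part 2 holds because $r$ is a mixture of $a$ and $b$, and $c_y\cdot r=(1+\gamma/2)/(1+\gamma)<1$.

For part 3, the first alternative in (2) gives $c_y\cdot q\ge2\gamma T>1$. Under the second, $\chi(y)$ is supported on prizes with $q(z)/r(z)>1+\gamma$, and again $c_y\cdot q>1$. ∎

### 4.2 The economies

I construct a goods economy $\Gamma_t$ for each integer $t\ge1$. Constants in $O(\cdot)$ may depend on the objects fixed so far, but not on $t$, the state or the allocation.

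#### Agents

Agent $0$ has attitude $U$. The agents in $N=J\setminus\{0\}$ are risk neutral. They consist of:

- one **observer** for each $z\in Z$;
- one **randomizer** for each $s\in S$;
- two **rivals**, labeled $k\in\{a,b\}$;
- enough **idle** agents to make $|N|=n-1$.

This is possible because $|Z|+|S|+2\le3d+1$.

#### States

Put $\varepsilon=1/(2|N|)$ and
$$h(\tau)=\min\{1,\max\{0,\tau/\varepsilon-1\}\}.$$
Thus $h=0$ on $[0,\varepsilon]$ and $h=1$ on $[1/|N|,1]$.

For $\theta\in\Delta(N)$, let $s(\theta)$ be a randomizer with the largest coordinate $\theta_s$, with ties broken in a fixed order. Define
$$y_z(\theta)=\frac1{\max\{h(\theta_z),1/2\}}-1\quad(z\in Z),\qquad c^\theta=c_{y(\theta)}.$$
The price list $c^\theta$ is continuous in $\theta$.

Let $\Theta_t\subset\Delta(N)$ be a finite set that comes within Euclidean distance $t^{-2}$ of every point of $\Delta(N)$. A **state** is a pair $\omega=(\theta,\xi)\in\Omega=\Theta_t\times\bar Z$. In each state, every index $j\in J$ has a price $\pi_j(\omega)$ and a prize $\zeta_j(\omega)$:

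| Index $j$ | Price $\pi_j(\omega)$ | Prize $\zeta_j(\omega)$ |
|---|---|---|
| $0$ | $c^\theta(\xi)$ | $\xi$ |
| observer $z$ | $h(\theta_z)\,(1+\mathbf 1[\xi=z])$ | $o$ |
| randomizer $s$ | $h(\theta_s)\,\mathbf 1[s(\theta)=s]/\beta_s$ | $o$ |
| rival $k$ | $h(\theta_k)\,c^\theta(z_k(s(\theta)))/(c^\theta\cdot k)$ | $z_k(s(\theta))$ if $h(\theta_k)\ge c^\theta\cdot k$, otherwise $o$ |
| idle $j$ | $h(\theta_j)$ | $o$ |

All prices are non-negative and $O(1)$. The table also gives three facts.

- **(P1)** $\pi_j\ge c^\theta(\zeta_j)$ for all $j\in J$.
- **(P2)** If $i\in N$ and $\theta_i\le\varepsilon$, then $\pi_i=0$.
- **(P3)** If $i\in N$, then $\zeta_i\ne1$ and $\pi_i\le T-2$.

For a rival, (P3) uses $c^\theta\cdot k\ge\beta_s\,c^\theta(z_k(s))$.

#### Goods and valuations

The goods are the functions $g:\Omega\to J$. Define the **blocks**
$$B(\omega,j)=\{g:g(\omega)=j\}.$$
The $n$ blocks of a state are non-empty and partition the goods. Blocks of different states intersect, and no block contains another.

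Agent $0$ values $B(\omega,j)$ at $\zeta_j(\omega)$. Agent $i\in N$ values it at
$$u_i(\omega,j)=K_t-t^4\|\theta-e_i\|^2-\pi_0(\omega)+\frac{\pi_j(\omega)-\pi_i(\omega)-t^{-1}\mathbf 1[j\ne i]}{\max\{\theta_i,\varepsilon\}}.\tag{3}$$
Here $e_i$ is the $i$th unit vector, and $K_t$ is large enough to make all these values positive.

For any bundle $F$, let $v_j(F)$ be the largest value to $j$ of a block contained in $F$, or $0$ if there is none. These valuations are monotone. Dividing the risk-neutral valuations by a constant puts them in $[0,1]$ without changing preferences, so I keep the scale in (3). This completes the definition of $\Gamma_t$.

### 4.3 The structure of efficient, envy-free allocations

For a state $\omega$ and a permutation $\sigma$ of $J$, let $x(\omega,\sigma)$ be the partition that gives $B(\omega,\sigma(j))$ to each agent $j$.

In an arbitrary partition $x$, call an agent **served** if her bundle contains a block. Let each served agent select a favorite block in her bundle. The selected blocks are disjoint, so they are distinct blocks of one state. Give the remaining blocks of that state to the unserved agents, one each. If nobody is served, use any state.

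Fix one such **completion** $\tilde x=x(\omega,\sigma)$ for every $x$. A served agent has $\tilde x_j\subset x_j$ and $v_j(\tilde x_j)=v_j(x_j)$. An unserved agent has $v_j(\tilde x_j)>0=v_j(x_j)$.

Throughout this subsection, suppose that $p$ is wPE and EF in $\Gamma_t$. Let $\tilde p$ be the law of $\tilde x$ when $x$ has law $p$.

**Lemma 4.2.** *If $j$ is served with probability one, then nobody envies $j$ at $\tilde p$. Moreover, agent $0$ does not obtain value $1$ with probability one at $p$.*

*Proof.* For every agent $i$, monotonicity and envy-freeness give
$$U_i(\tilde p^i)\ge U_i(p^i)\ge U_i(p^j)\ge U_i(\tilde p^j).$$

Now suppose that agent $0$ always obtains value $1$. Then she is always served. By (P3), every completion in the support has $\sigma(0)=0$ and $\pi_0=T$. By (3) and (P3), each $i\in N$ has $u_i(\omega,0)>u_i(\omega,\sigma(i))$ throughout the support. So $i$ envies agent $0$ at $\tilde p$, contradicting the first claim. ∎

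Call $p$ **of type I** if agent $0$ is served with probability one, and **of type II** otherwise.

**Lemma 4.3.** *There is $\lambda\in\Delta(N)$ such that, for every $x$ in the support of $p$, both $x$ and $\tilde x$ maximize*
$$W(x')=\sum_{i\in N}\lambda_iv_i(x'_i).$$
*In type I, the maximum is over partitions with $v_0(x'_0)=v_0(x_0)$. In type II, it is over all partitions. Every $i\in N$ with $\lambda_i>0$ is served with probability one.*

*Proof.* In type I, let $\mathcal C$ be the set of random allocations that give $v_0(x_0)$ the same law as $p$ does. In type II, let $\mathcal C=\Delta(X)$. I claim that no $p'\in\mathcal C$ is strictly better than $p$ for all of $N$. Suppose that one is.

In type I, mix $p'$ with a small probability of a partition that gives agent $0$ value $1$. The agents in $N$ still gain. Agent $0$ gains by Lemma 4.2 and strict monotonicity.

In type II, agent $0$ strictly prefers $\tilde p$ to $p$, and the others weakly prefer it. Mixing $\tilde p$ with a small probability of $p'$ then benefits everyone.

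Both conclusions contradict wPE, which proves the claim.

Since $\mathcal C$ is convex, the separating hyperplane theorem gives $\lambda\in\Delta(N)$ such that $p$ maximizes the expectation of $W$ on $\mathcal C$. Every $x$ in the support is then a maximizer as stated, for otherwise its probability could be moved to a better partition.

The completion $\tilde x$ lies in the same comparison set, and $W(\tilde x)\ge W(x)$. So it is also a maximizer. The inequality would be strict if an agent with positive weight were unserved. ∎

The next lemma shows that $\theta$ reveals the welfare weights, and that an efficient allocation permutes only blocks of price zero.

**Lemma 4.4.** *For all sufficiently large $t$, every completion $x(\omega,\sigma)$ in the support of $\tilde p$, with $\omega=(\theta,\xi)$, satisfies:*

1. *$\|\theta-\lambda\|=O(t^{-2})$;*
2. *$\pi_{\sigma(j)}(\omega)=\pi_j(\omega)$ and $\zeta_{\sigma(j)}(\omega)=\zeta_j(\omega)$ for all $j\in J$;*
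3. *$\pi_0(\omega)=0$ if $p$ is of type II.*

*Proof.* We have $\sum_i\lambda_i\|\theta-e_i\|^2=\|\theta-\lambda\|^2+1-\|\lambda\|^2$. Hence, up to a constant that depends only on $t$ and $\lambda$, the welfare $W(x(\omega,\sigma))$ equals
$$-t^4\|\theta-\lambda\|^2-\pi_0+\sum_{i\in N}\frac{\lambda_i}{\max\{\theta_i,\varepsilon\}}\Big(\pi_{\sigma(i)}-\pi_i-\frac{\mathbf 1[\sigma(i)\ne i]}t\Big).\tag{4}$$

Let $\xi'=\zeta_{\sigma(0)}(\omega)$. For every $\theta'\in\Theta_t$, the partition $x((\theta',\xi'),\mathrm{id})$ gives agent $0$ the same value as $x(\omega,\sigma)$. By Lemma 4.3, (4) is therefore at least
$$-t^4\|\theta'-\lambda\|^2-c^{\theta'}(\xi').\tag{5}$$

First take $\theta'$ within $t^{-2}$ of $\lambda$. Then (5) is $O(1)$, as are all terms of (4) other than the first. So $t^4\|\theta-\lambda\|^2=O(1)$, which is part 1.

Next take $\theta'=\theta$, so that the quadratic terms cancel. Put $\rho_i=\theta_i/\max\{\theta_i,\varepsilon\}\in[0,1]$. By part 1, replacing $\lambda_i$ by $\theta_i$ changes the sum in (4) by $O(t^{-2})$. By (P1), $c^\theta(\xi')\le\pi_{\sigma(0)}$. Therefore
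$$\pi_{\sigma(0)}-\pi_0+\sum_{i\in N}\rho_i\Big(\pi_{\sigma(i)}-\pi_i-\frac{\mathbf 1[\sigma(i)\ne i]}t\Big)\ge-O(t^{-2}).$$

Because $\sigma$ is a permutation, $\pi_{\sigma(0)}-\pi_0=-\sum_{i\in N}(\pi_{\sigma(i)}-\pi_i)$. By (P2), $(1-\rho_i)\pi_i=0$. The inequality becomes
$$\sum_{i\in N:\ \sigma(i)\ne i}\Big[(1-\rho_i)\pi_{\sigma(i)}+\frac{\rho_i}t\Big]\le O(t^{-2}).$$

Every term is non-negative. For large $t$, each $i\in N$ moved by $\sigma$ thus has $\rho_i\le1/2$. It follows that $\pi_i=0$ and $\pi_{\sigma(i)}=O(t^{-2})$.

If $\sigma$ moves $0$, then $0=\sigma(i)$ for one of these agents, so $\pi_0=O(t^{-2})$. The positive values of $\pi_0$ are bounded away from zero by Lemma 4.1. Hence $\pi_0=0$ for large $t$.

Every moved index therefore has price $0$ and, by (P1), prize $o$. Since $\sigma$ permutes the moved indices among themselves, part 2 follows.

By part 2, (4) is at most $-t^4\|\theta-\lambda\|^2-\pi_0$. In type II, comparison with $x((\theta,o),\mathrm{id})$ shows that it is at least $-t^4\|\theta-\lambda\|^2$. This proves part 3. ∎

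### 4.4 Non-existence theorem

**Theorem 4.5.** *Let $U$ be a risk attitude that is not quasi-concave, and let $n\ge3d(U)+2$. There is a goods economy with strictly increasing valuations, one agent with attitude $U$ and $n-1$ risk-neutral agents, in which no random allocation is both wPE and EF.*

*Proof.* Suppose that every $\Gamma_t$ has a wPE and EF allocation $p_t$. Let $\lambda^t$ be its weights from Lemma 4.3. Probabilities and expectations below refer to $\tilde p_t$.

Pass to a subsequence along which:

- all $p_t$ have the same type;
- $\lambda^t\to\lambda$;
- the law of $\xi$ tends to some $q\in\Delta(\bar Z)$;
- the law of $s(\theta)$ tends to some $\mu\in\Delta(S)$.

By Lemma 4.4, $\theta\to\lambda$ uniformly on the supports. So each $\mathbb E\pi_j$ tends to a limit $I_j$, which I call the **income** of $j$. From the table,
$$I_0=c^\lambda\cdot q,\qquad I_z=h(\lambda_z)(1+q(z)),\qquad I_s=h(\lambda_s)\frac{\mu(s)}{\beta_s},$$
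$$I_k=h(\lambda_k)\,\frac{\sum_s\mu(s)\,c^\lambda(z_k(s))}{c^\lambda\cdot k},\qquad I_j=h(\lambda_j)\ \text{ for idle }j.\tag{6}$$
The definition of $s(\theta)$ also gives
$$\mu(s)>0\ \Longrightarrow\ \lambda_s=\max_{s'\in S}\lambda_{s'}.\tag{7}$$

*Step 1: no-envy compares incomes.* Let $i\in N$, and suppose that $j$ is served with probability one for all large $t$. By Lemmas 4.2 and 4.4,
$$0\le\mathbb E\big[u_i(\omega,\sigma(i))-u_i(\omega,\sigma(j))\big]=\mathbb E\Big[\frac{\pi_i-\pi_j}{\max\{\theta_i,\varepsilon\}}\Big]+O(t^{-1}).$$
In the limit,
$$I_i\ge I_j.\tag{8}$$
By Lemma 4.3, this applies to every $j\in N$ with $\lambda_j>0$. In type I it also applies to $j=0$.

*Step 2: all incomes in $N$ equal one.* Choose $j^*\in N$ with the largest weight, so that $h(\lambda_{j^*})=1$. If $j^*$ is a randomizer, (7) lets us choose it with $\mu(j^*)>0$. In every case, (6) gives $I_{j^*}>0$.

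By (8), all incomes in $N$ are positive. By (6), all weights are then positive. A second use of (8) shows that the incomes in $N$ have a common value $I>0$.

In particular, $\mu(s)>0$ for every $s$. By (7), all randomizers have the same weight, so $\mu(s)/\beta_s$ does not depend on $s$. Thus $\mu=\beta$ and $I=h(\lambda_s)\le1$.

With $\mu=\beta$, formula (6) gives $I_j\ge h(\lambda_j)$ for every $j\in N$. Taking $j=j^*$ yields $I=1$.

*Step 3: the prices react to $q$.* For each observer, $I_z=1$ means $h(\lambda_z)=1/(1+q(z))\ge1/2$. Hence $y(\lambda)=q|_Z$.

*Step 4: a rival receives $a$ or $b$.* Since $\mu=\beta$ and $I=1$, both rivals have $h(\lambda_k)=1$. By Lemma 4.1(2), one of them has $c^\lambda\cdot k<1$. For this rival and all large $t$, the inequality $h(\theta_k)>c^\theta\cdot k$ holds on the whole support. So $\zeta_k=z_k(s(\theta))$, and its law tends to $k$.

This rival is always served, so agent $0$ does not envy her at $\tilde p_t$. By Lemma 4.4(2), agent $0$ values her own block at $\xi$ and the rival's block at $\zeta_k$. Continuity gives
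$$U(q)\ge U(k)\ge\bar u.$$

*Step 5: the contradiction.* Steps 3 and 4 and Lemma 4.1(3) give $I_0=c^\lambda\cdot q>1$. In type I, however, (8) gives $I_0\le1$. In type II, Lemma 4.4(3) gives $I_0=0$. Hence some $\Gamma_t$ has no wPE and EF allocation.

*Step 6: strictly increasing valuations.* Fix this economy, with values scaled into $[0,1]$. Replace each $v_j(F)$ by $(1-\tau)v_j(F)+\tau|F|/|G|$, which is strictly increasing for $\tau\in(0,1)$.

Suppose that the perturbed economies had wPE and EF allocations along a sequence $\tau\downarrow0$. A subsequence of these allocations would converge. Envy and strict Pareto improvements are strict inequalities between functions that are continuous in $\tau$ and in the allocation. So the limit would be wPE and EF in $\Gamma_t$, which is impossible. Every sufficiently small $\tau>0$ therefore gives the required economy. ∎

The theorem cannot be extended to any other risk attitude, because quasi-concave utilities do guarantee existence. That direction follows from standard fixed-point methods, and I claim no novelty for it. The Appendix contains a proof for completeness.

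**Corollary 4.6.** *For a risk attitude $U$, the following are equivalent.*

1. *$U$ is quasi-concave.*
2. *A wPE and EF allocation exists in every economy in which each agent has attitude $U$ or a concave utility.*
3. *A wPE and EF allocation exists in every goods economy in which one agent has attitude $U$ and the others are risk neutral.*

*Proof.* The map $\mu\mapsto\mu\circ v_j^{-1}$ is affine and continuous, so 1 implies 2 by Proposition A.1. Statement 3 is a special case of 2. Theorem 4.5 shows that 3 implies 1. ∎

## 5. Applications

### 5.1 Probability weighting

Rank-dependent utility [14] has the form
$$U(q)=\int_0^1w\big(q((z,1])\big)\,du(z),$$
where $u$ and $w$ are continuous and strictly increasing on $[0,1]$, with $w(0)=0$ and $w(1)=1$. Such a $U$ is a risk attitude. If $w$ is concave, then so is $U$, and Theorem 3.2 applies.

**Corollary 5.1.** *Let $U$ be rank-dependent with $w$ not concave. For every $n\ge11$, some goods economy with one agent of attitude $U$ and $n-1$ risk-neutral agents has no wPE and EF allocation.*

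The link between quasi-concavity of $U$ and concavity of $w$ is known; see Wakker [21]. I give the argument in order to count the prizes.

*Proof.* It suffices to show that $d(U)\le3$. For $x<x'$, put
$$D(x,x')=\frac{\frac12\big(w(x)+w(x')\big)-w\big(\frac{x+x'}2\big)}{w(x')-w(x)}.$$
Since $w$ is continuous and not concave, there are $x_1<x_2<1$ with $D(x_1,x_2)>0$.

There are also $y_2<y_1$ in $[x_2,1]$ with $D(y_2,y_1)>-D(x_1,x_2)$. If $w$ is not concave on $[x_2,1]$, some pair there has $D>0$. If it is concave there, it has a positive derivative at some interior point, and $D\to0$ on intervals that shrink symmetrically to that point.

For a small $\kappa>0$, choose prizes $z_1<z_2<z_3$ in $(0,1)$ with
$$u(z_3)-u(z_2)=\frac\kappa{w(x_2)-w(x_1)},\qquad u(z_2)-u(z_1)=\frac\kappa{w(y_1)-w(y_2)}.$$
A lottery on these prizes with $q(z_3)=x$ and $q(\{z_2,z_3\})=y$ has utility
$$u(z_1)-u(0)+\kappa\Big[\frac{w(x)}{w(x_2)-w(x_1)}+\frac{w(y)}{w(y_1)-w(y_2)}\Big].$$
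The lotteries $(x_1,y_1)$ and $(x_2,y_2)$ have equal utility. Their midpoint is worse by $\kappa\,[D(x_1,x_2)+D(y_2,y_1)]>0$. ∎

The corollary covers inverse-S weighting functions and every non-linear convex one, however close to the identity.

### 5.2 Nearly concave utilities

One might still expect nearly concave utilities to permit nearly envy-free efficient allocations. Following Hyers and Ulam [9], call $U_j$ **$\eta$-concave** if
$$U_j(\alpha\mu+(1-\alpha)\nu)\ge\alpha U_j(\mu)+(1-\alpha)U_j(\nu)-\eta$$
for all $\mu,\nu\in\Delta(Y)$ and $\alpha\in[0,1]$. Define
$$\mathcal E(\eta)=\sup\ \inf\{\operatorname{env}(p):p\text{ is wPE}\}.$$
The supremum is over all economies, with any number of agents, whose utilities are $\eta$-concave and take values in $[0,1]$. Theorem 3.2 says that $\mathcal E(0)=0$.

**Theorem 5.2.** *For every $\eta\in(0,1]$,*
$$\frac12\le\mathcal E(\eta)\le\frac12+\frac32\sqrt\eta.$$
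*The lower bound holds even for economies with four deterministic allocations and two agents, one of them risk neutral.*

Vakarova's theorem covers a minimum of expected utilities. The lower bound uses a maximum of two almost identical ones.

*Proof.* **Lower bound.** Fix $0<\delta\le\min\{\eta/2,1/20\}$. Let $Y=\{L,P_2,P_1,H\}$ and
$$X=\{(H,L),\ (L,H),\ (P_1,P_1),\ (P_2,P_2)\}.$$
Either one agent wins a private prize, or one of two public projects is chosen. The valuations are:

| | $L$ | $P_2$ | $P_1$ | $H$ |
|---|---|---|---|---|
| $v_1$ | $0$ | $4\delta$ | $1-4\delta$ | $1$ |
| $v_2$ | $0$ | $1-4\delta$ | $4\delta$ | $1$ |

Agent 2 is risk neutral. Agent 1 has $U_1(\mu)=\max\{\int f\,d\mu,\int g\,d\mu\}$, where
$$f=(1-2\delta)v_1+\delta(2-v_1)\mathbf 1_{\{L,P_1\}},\qquad g=(1-2\delta)v_1+\delta(1+v_1)\mathbf 1_{\{P_2,H\}}.$$
Both indices take values in $[0,1]$ and order the four outcomes as $v_1$ does. The function $U_1$ exceeds the linear function $(1-2\delta)\int v_1\,d\mu$ by an amount in $[0,2\delta]$. It is therefore $\eta$-concave.

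The marginal $p^1$ can be any lottery on $Y$, and it determines $p$. Put $m=\int v_1\,dp^1$. Then $U_2(p^2)=1-m$, and
$$U_1(p^1)\le\Phi(m):=(1-2\delta)m+\delta\max\{2-m,\ 1+m\}.$$
Equality holds exactly in the following two cases:

- (a) $m\le1/2$ and $p^1$ is supported on $\{L,P_1\}$;
- (b) $m\ge1/2$ and $p^1$ is supported on $\{P_2,H\}$.

For every $m\in[0,1]$, some allocation attains equality.

Every wPE allocation attains equality. If $m=0$, then $p^1$ is concentrated on $L$, which is case (a). If $m>0$ and $U_1(p^1)<\Phi(m)$, then an allocation attaining $\Phi(m')$ for a slightly smaller $m'$ benefits both agents.

In case (a), $U_1(p^1)\le\frac12+\frac\delta2$. The marginal $p^2$ is supported on $\{H,P_1\}$, so $U_1(p^2)\ge(1-2\delta)(1-4\delta)\ge1-6\delta$. In case (b), $U_2(p^2)\le\frac12$ and $U_2(p^1)\ge1-4\delta$.

Every wPE allocation thus has envy at least $\frac12-7\delta$. Letting $\delta\downarrow0$ proves the lower bound.

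**Upper bound.** The case $\eta=1$ is trivial, so let $\tau=\sqrt\eta<1$. Let $p$ maximize $\prod_j(U_j(p^j)+\tau)$. Then $p$ is Pareto efficient, and hence wPE.

Suppose that $e=U_i(p^j)-U_i(p^i)>\tau$. Put $A_i=U_i(p^i)+\tau$ and $A_j=U_j(p^j)+\tau$. Exchange the bundles of $i$ and $j$ with probability $\tau$, independently of the draw from $p$. The other agents' marginals do not change.

By $\eta$-concavity, the factor of $i$ becomes at least $A_i+\tau(e-\tau)$. The factor of $j$ becomes at least
$$(1-\tau)U_j(p^j)-\tau^2+\tau=(1-\tau)A_j.$$
Maximality gives $(1-\tau)\big(A_i+\tau(e-\tau)\big)\le A_i$. Using also $U_i(p^j)\le1$, we obtain
$$(1-\tau)(e-\tau)\le A_i\le1-(e-\tau).$$
Hence $e\le\tau+\frac1{2-\tau}\le\frac12+\frac32\tau$. ∎

### 5.3 Non-convexities that small economies cannot detect

The number of agents in Theorem 4.5 depends on $U$. Some dependence is unavoidable.

**Theorem 5.3.** *For every $n\ge2$ there is a risk attitude $U$, not quasi-concave and with $d(U)=n^2+2$, that has the following property. Every economy with at most $n$ agents, each of whom has attitude $U$ or is risk neutral, has a wPE and EF allocation.*

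*Proof.* Put $\ell=n^2+1$. The Wasserstein distance between two lotteries on $[0,1]$ is the $L^1$ distance between their distribution functions, and it metrizes the weak-* topology. Let $\psi(q)$ be the distance from $q$ to the closed set of lotteries supported on at most $\ell$ points. Define
$$U(q)=\int z\,dq(z)-\tfrac12\psi(q).$$

If $q'\ne q$ stochastically dominates $q$, their distance equals the difference of their means. Since $\psi$ is 1-Lipschitz, $U(q')>U(q)$. So $U$ is a risk attitude.

On any $\ell$ prizes, $U$ is linear. Now let $r$ be uniform on $\ell+1$ points of $(0,1)$ placed symmetrically about $1/2$. It is a mixture of symmetric lotteries on at most two of these points, each with utility $1/2$, whereas $U(r)<1/2$. Hence $d(U)=\ell+1$.

Take an economy as in the statement, and temporarily make every agent risk neutral. Theorem 3.2 gives a wPE and EF allocation. The map $x\mapsto(v_i(x_j))_{i,j}$ has a compact image in a space of dimension at most $n^2$. By Carathéodory's theorem, some $p$ supported on at most $\ell$ allocations has the same expectations $\mathbb E\,v_i(x_j)$. So $p$ is also wPE and EF for the risk-neutral agents.

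Restore the original attitudes. At $p$, each agent's utility still equals her expected value. Her utility from any other lottery is at most its expected value. No envy and no strict Pareto improvement can therefore appear. ∎

## 6. Conclusion

Among continuous attitudes to risk that strictly respect stochastic dominance, the existence theorem of [18] extends to no non-convex one. One such agent among risk-neutral agents can rule out weakly efficient and envy-free lotteries, even with finitely many goods and no constraints on how they are divided. Nor does the theorem have an approximate version that keeps exact weak efficiency, since an arbitrarily small departure from concavity can force envy close to one half.

The construction in Section 4 uses very many goods and strong complementarities. It leaves open which non-convex attitudes destroy existence in house allocation, or when all valuations are additive.

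## References

1. P. Becker, F. Brandt and S. Rammohan. Efficient and envy-free random assignment beyond expected utility. arXiv:2606.13730, 2026.
2. G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78, 1950.
3. R. Cole and Y. Tao. On the existence of Pareto efficient and envy-free allocations. *Journal of Economic Theory* 193, 2021.
4. D. Diamantaras. On equity with public goods. *Social Choice and Welfare* 9, 1992.
5. F. Echenique, A. Miralles and J. Zhang. Fairness and efficiency for allocations with participation constraints. *Journal of Economic Theory* 195, 2021.
6. D. K. Foley. Resource allocation and the public sector. *Yale Economic Essays* 7, 1967.
7. J. Garg, Y. Tao and L. A. Végh. Approximating competitive equilibrium by Nash welfare. *SODA*, 2025.
8. F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87, 1999.
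9. D. H. Hyers and S. M. Ulam. Approximately convex functions. *Proceedings of the American Mathematical Society* 3, 1952.
10. A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. *Journal of Political Economy* 87, 1979.
11. F. Maniquet. A strong incompatibility between efficiency and equity in non-convex economies. *Journal of Mathematical Economics* 32, 1999.
12. N. Nisan. The communication complexity of approximate set packing and covering. *ICALP*, 2002.
13. D. Prelec. The probability weighting function. *Econometrica* 66, 1998.
14. J. Quiggin. A theory of anticipated utility. *Journal of Economic Behavior and Organization* 3, 1982.
15. L.-G. Svensson. On the existence of fair allocations. *Journal of Economics* 43, 1983.
16. T. Tröbst and V. V. Vazirani. Cardinal-utility matching markets: the quest for envy-freeness, Pareto-optimality, and efficient computability. *EC*, 2024.
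17. A. Tversky and D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. *Journal of Risk and Uncertainty* 5, 1992.
18. A. Vakarova. Existence and optimality of envy-free random allocations. arXiv:2605.28263, 2026.
19. H. R. Varian. Equity, envy, and efficiency. *Journal of Economic Theory* 9, 1974.
20. R. Vohra. Equity and efficiency in non-convex economies. *Social Choice and Welfare* 9, 1992.
21. P. Wakker. Separating marginal utility and probabilistic risk aversion. *Theory and Decision* 36, 1994.

## Appendix

The following fact is used only in Corollary 4.6. Its proof combines the welfare-weight method of [1, 3, 5, 18] with Varian's cycle argument [19].

**Proposition A.1.** *An economy in which every $U_j$ is quasi-concave has a wPE and EF allocation.*

*Proof.* Fix $\delta>0$, an agent $i$ and $\mu_0\in\Delta(Y)$. The set $\{\nu:U_i(\nu)\ge U_i(\mu_0)+\delta/2\}$ is compact and convex, and it omits $\mu_0$. By strict separation, some $f\in C(Y)$ has $\int f\,d(\nu-\mu_0)\ge2$ on this set. For all $\mu$ near $\mu_0$, the inequality $U_i(\nu)\ge U_i(\mu)+\delta$ then implies $\int f\,d(\nu-\mu)\ge1$.

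Combine finitely many of these functionals with a partition of unity in $\mu$. The result is a continuous function $\phi_i(\mu,\nu)$, affine in $\nu$, such that $\phi_i(\mu,\mu)=0$ and
$$U_i(\nu)\ge U_i(\mu)+\delta\ \Longrightarrow\ \phi_i(\mu,\nu)\ge1.\tag{9}$$

Put $E_i(p)=\max_j\phi_i(p^i,p^j)\ge0$. Map $(p,\lambda)\in\Delta(X)\times\Delta(J)$ to
$$\operatorname*{arg\,max}_{p'\in\Delta(X)}\sum_i\lambda_i\phi_i(p^i,p'^i)\ \times\ \operatorname*{arg\,max}_{\lambda'\in\Delta(J)}\sum_i\lambda'_iE_i(p).$$
This correspondence has a closed graph and non-empty convex values. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point $(p,\lambda)$. At the fixed point,
$$\sum_i\lambda_i\phi_i(p^i,p'^i)\le0\qquad\text{for all }p'\in\Delta(X).\tag{10}$$

Suppose that some $E_i(p)>0$. Then every agent $i$ with positive weight can point to an agent $j$ with $\phi_i(p^i,p^j)>0$. Start from an agent with positive weight, and follow the pointers until an agent repeats or has weight zero. In the first case, take the resulting cycle. In the second, close the path into a cycle by letting the last agent point to the first. Giving each agent on the cycle the bundle she points to violates (10).

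Hence all $E_i(p)=0$. By (9) and (10), $\operatorname{env}(p)<\delta$, and no allocation raises every utility by at least $\delta$. Any limit point of these allocations as $\delta\downarrow0$ is wPE and EF. ∎
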